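# Extracting Common Trends from Many Time Series: Sharp Dimension Limits for Maximum Autocorrelation Factors under Autoregressive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Autocorrelation Factors (MAF) combine $p$ concurrent time series of length $n$ so as to maximize lag-one autocorrelation. Haugen, Rajaratnam and Switzer showed that population MAF has an oracle property: without knowing the underlying signals, it finds their canonical correlation factors. We determine how far this extends to samples when $p$ grows. We assume a fixed number of deterministic signals, none dominated by a single time point, and AR(1) noise with a common coefficient and iid innovation vectors.

Suppose the signals are more autocorrelated than the noise by a fixed margin. Among dimensions $p=o(n)$, the oracle property then holds for all innovation laws and all fixed signal strengths exactly when $p=o(\sqrt n)$. Beyond $\sqrt n$, the required signal-to-noise ratio climbs an explicit staircase, with jumps at $n^{1/2},n^{2/3},n^{3/4},\dots$. A tail bound of order $\nu>2$ only moves the jumps, and multivariate $t$ noise attains them.

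When $L=\log n/\log(n/p)\to\infty$ and $\limsup p/n<1$, the worst-case autocorrelation that MAF extracts from pure noise is $1-(\pi^2/2+o(1))L^{-2}$. Smooth trends then require a signal-to-noise ratio of order $L^2$ in the worst case. The lower bounds concern MAF itself, not all estimators.

## 1 Introduction and Preliminaries

Suppose that $p$ time series $Z_1(t),\dots,Z_p(t)$, $t=1,\dots,n$, share a few time trends, and that we wish to recover the trends from linear combinations $w'Z(t)$. Adding a series cannot lower the best available signal-to-noise ratio (SNR). It does, however, give a data-driven choice of $w$ more freedom to fit noise. We ask when this freedom defeats the method that chooses $w$ by maximizing autocorrelation.

### 1.1 MAF and its oracle property

MAF is due to Switzer and Green (1984). Haugen, Rajaratnam and Switzer (2015), henceforth HRS, studied it when the lag-one noise covariance is $k$ times the noise covariance. They showed that if all $q$ signals have autocorrelation above $k$, then the first $q$ population MAFs span the same space as the factors of a Canonical Correlation Analysis (CCA) that is given the signals. They also gave a consistency theorem for fixed $p$.

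The same eigenproblem is called AMUSE in blind source separation, where fixed-dimensional limit theory is available (Miettinen et al., 2012). In proportional dimension, Li, Wang and Yao (2017) and Tieplova and Loubaton (2021) study related autocovariance methods under light-tailed noise. We know of no earlier dimension threshold for MAF that is valid for all innovation laws.

Two earlier results are close to ours in mechanism. Li et al. (2026) find staircase transitions for heavy-tailed sample correlation matrices, where integer eigenvalues arise from series whose extremes fall at the same time. Our steps arise from extremes at consecutive times, and our upper bounds allow arbitrary dependence between the series. Bishop and Wehr (2012) show that the ground state energy of a one-dimensional Schrödinger operator with Bernoulli potential is asymptotic to $\pi^2$ divided by the squared length of the longest run of zeros. Theorem 3 shows that the same expression is the extreme case when the diagonal potential is replaced by an arbitrary randomly permuted subspace constraint.

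### 1.2 An illustration

Let the first series be a smooth trend plus white noise, with SNR $\theta$. Its autocorrelation is about $\theta/(1+\theta)$. Let the other series be zero except at slightly fewer than $p$ random times, when each receives an independent shock.

There are more weights than shock times, so a linear combination can take any prescribed values at those times. Once $p\gg\sqrt n$, two shock times are adjacent. The combination that equals one at these two times and zero elsewhere has autocorrelation $1/2$. If $\theta<1$, MAF prefers it to the trend. A run of $m$ shock times gives $\cos\{\pi/(m+1)\}$ in the same way.

The main work of this paper is to prove that no innovation law does worse. Table 1 shows the resulting thresholds.

| $m$ | $\alpha$, all laws | $\alpha$, tail order $\nu=4$ | Spurious autocorrelation | Critical SNR |
|---|---|---|---|---|
| 1 | $(0,1/2)$ | $(0,3/4)$ | 0 | 0 |
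| 2 | $(1/2,2/3)$ | $(3/4,5/6)$ | 0.500 | 1 |
| 3 | $(2/3,3/4)$ | $(5/6,7/8)$ | 0.707 | 2.41 |
| 4 | $(3/4,4/5)$ | $(7/8,9/10)$ | 0.809 | 4.24 |

*Table 1: Worst-case limits for white noise, a smooth trend and $p=n^\alpha$.*

### 1.3 Summary of results

Section 2 sets up the model and computes the largest autocorrelation $\tau_m$ that $m$ shocks can create in an autoregression. It also shows that signal and noise decouple in the sample problem whenever $p=o(n)$. Section 3 gives two least favourable noise models.

Section 4 contains the main results. Theorems 1 and 2 establish the staircase for the spurious autocorrelation and for the oracle property, with no logarithmic loss in $p$. Theorems 3 and 4 treat $p=n^{1-o(1)}$, including proportional dimension. Section 5 discusses limitations, and the longer proofs are in the appendices.

## 2 The signal-plus-noise model

### 2.1 Preliminaries

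Vectors in $\mathbb R^n$ are extended by zero to $\ell^2(\mathbb Z)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_V$ for the projection onto $V$. "Whp" means with probability tending to one. Let $(Sx)_t=x_{t-1}$ and $A=(S+S^{-1})/2$, and define

$$
r(x)=\frac{\langle x,Ax\rangle}{|x|^2},\qquad D(x)=|x-Sx|^2=2\{1-r(x)\}|x|^2 .
$$

For centred $x$, $r(x)$ is the usual lag-one sample autocorrelation. (The differenced form in the algorithm of HRS treats the two end points differently. We use $r$ throughout.)

Let $Z$ be the $n\times p$ data matrix, $C$ the centring matrix, and $V=\operatorname{col}(CZ)$. The MAF time series are the eigenvectors of the form $\langle x,Ax\rangle$ on $V$, in decreasing order of eigenvalue.

### 2.2 The model

We observe

$$
Z(t)=Bf(t)+\varepsilon(t),\qquad \varepsilon(t)=k\,\varepsilon(t-1)+\eta(t)\quad(t\ge2). \tag{2.1}
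$$

The innovations $\eta(2),\dots,\eta(n)\in\mathbb R^p$ are iid and independent of $\varepsilon(1)$, which is arbitrary. The signals $f(t)\in\mathbb R^q$ are deterministic, with

$$
\sum_t f(t)=0,\qquad \frac1n\sum_t f(t)f(t)'=I_q,\qquad \max_t|f(t)|=o(\sqrt n).
$$

The numbers $q$ and $k\in(-1,1)$ are fixed, and everything else may depend on $n$. When variances exist, (2.1) satisfies the proportionality assumption of HRS.

Let $F$ have rows $f(t)'/\sqrt n$ and let $E$ have rows $\varepsilon(t)'$. Write $\mathcal M$ for the span of the first $q$ MAFs. The CCA factors span $\mathcal C=P_V\operatorname{col}(F)$. We say that the **oracle property** holds if

$$
\|P_{\mathcal M}-P_{\mathcal C}\|\to0\quad\text{in probability.}
$$

We say that the **SNR is at least $\theta$** if some deterministic $p\times q$ matrix $W$ satisfies

$$
B'W=I_q,\qquad n^{-1}\|CEW\|^2\le\{1+o_P(1)\}/\theta. \tag{2.2}
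$$

This definition needs no moments. For stationary noise with covariance $\Sigma_\varepsilon$, one may take $W=\Sigma_\varepsilon^{-1}B(B'\Sigma_\varepsilon^{-1}B)^{-1}$ and $\theta=\lambda_{\min}(B'\Sigma_\varepsilon^{-1}B)$, provided the sample covariance of the $q$ series $W'\varepsilon(t)$ obeys the law of large numbers. For $q=1$ this is the optimal SNR of HRS. Define

$$
k_f=\min_{a\ne0}r(Fa),\qquad r_*=\frac{\theta k_f+k}{\theta+1},\qquad \Lambda=\max_{w:\,CEw\neq0}r(CEw),
$$

with $\Lambda=-1$ if $CE=0$. Thus $\Lambda$ is the autocorrelation that MAF extracts from the noise alone.

Let $\mathcal P_2$ contain **all** sequences of innovation laws, with no moment condition. For $\nu>2$, a sequence belongs to $\mathcal P_\nu$ if its laws have mean zero and nonsingular covariance, and if, for some $K_0$ not depending on $n$,

$$
\mathbb P\{|w'\eta|>x\operatorname{sd}(w'\eta)\}\le K_0x^{-\nu}\qquad\text{for all }w\ne0,\ x>0.
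$$

### 2.3 The autocorrelation of $m$ shocks

Let $\Psi=(I-kS)^{-1}$ on $\ell^2(\mathbb Z)$. For $m\ge1$ define $\tau_m=\cos\omega_m$, where $\omega_m$ is the unique solution in $(0,\pi/m)$ of

$$
\tan\frac{\omega}{2}\,\tan\frac{m\omega}{2}=\frac{1-k}{1+k}. \tag{2.3}
$$

Then $\tau_1=k$, $\tau_2=(1+k)/2$, and $\tau_m$ increases strictly to one. For white noise, $\tau_m=\cos\{\pi/(m+1)\}$.

**Lemma 1.** *If $u\neq0$ has at most $m$ nonzero entries, then $r(\Psi u)\le\tau_m$. Equality holds for some $u$ supported on $m$ consecutive times.*

*Proof.* Write $\omega=\omega_m$, $\tau=\tau_m$ and

$$
a_j=\frac{\sin(j+1)\omega}{\sin j\omega}=\cos\omega+\sin\omega\cot j\omega,\qquad 1\le j\le m.
$$

These numbers decrease in $j$ and are positive for $j<m$. They satisfy $a_1=2\tau$ and $a_{j+1}=2\tau-1/a_j$. Substituting (2.3) into $\cot m\omega$ gives $(1-k^2)a_m=2k(1-\tau k)$.

Let $x=\Psi u$ and $Q_t=2\tau\sum_{s\le t}x_s^2-2\sum_{s<t}x_sx_{s+1}$. We claim that $Q_t\ge a_jx_t^2$ if $u$ has $j\geq1$ nonzero entries up to time $t$. This holds with equality at the first nonzero entry. If $u_{t+1}\ne0$, then

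$$
Q_{t+1}\ge a_jx_t^2-2x_tx_{t+1}+2\tau x_{t+1}^2=a_j(x_t-x_{t+1}/a_j)^2+a_{j+1}x_{t+1}^2 .
$$

If $u_{t+1}=0$, then $x_{t+1}=kx_t$, and $a_j\ge a_m$ gives

$$
Q_{t+1}\ge(a_j-2k+2\tau k^2)x_t^2\ge a_jx_{t+1}^2 .
$$

This proves the claim. Letting $t\to\infty$ yields $r(x)\le\tau$. Equality holds for the sequence that is zero for $t\le0$, equals $\sin t\omega$ for $1\le t\le m$, and equals $k^{t-m}\sin m\omega$ for $t>m$. ∎

### 2.4 Separating signal from noise

Let $\bar\eta$ be the sample mean of the innovations. Let $N$ be the $n\times p$ matrix with first row $\{\varepsilon(1)-\bar\eta/(1-k)\}'$ and remaining rows $\{\eta(t)-\bar\eta\}'$. Then $CEw$ is obtained by restricting $\Psi Nw$ to $\{1,\dots,n\}$ and centring. The combinations that contain no signal form the space

$$
V_0=\{CEw:B'w=0\}\subset V .
$$

**Proposition 1.** *Let $p=o(n)$ and let $B$ have rank $q$. For any innovation laws, there is a random $n\times q$ matrix $Y$ such that $V=\operatorname{col}(F+Y)+V_0$ and the following hold uniformly.*

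*(a) If $x,y$ are unit vectors from two different spaces among $\operatorname{col}F$, $\operatorname{col}Y$ and $V_0$, then $\langle x,y\rangle$ and $\langle x,Ay\rangle$ are $o_P(1)$.*

*(b) For nonzero $y\in\operatorname{col}Y$, $r(y)=k+o_P(1)$.*

*(c) For $a\in\mathbb R^q$, the minima of $|CEw|^2$ and of $|Nw|^2/(1-k^2)$ over $\{w:\sqrt nB'w=a\}$ both equal $\{1+o_P(1)\}|Ya|^2$.*

*Proof.* See Appendix B.1. ∎

## 3 Illustrations: two least favourable noise models

In both models the noise is stationary, $p\to\infty$, and there is one signal, with $B=\{\theta/(1-k^2)\}^{1/2}e_1$. Condition (2.2) then holds by the law of large numbers for the first series. Below, $g\sim\mathcal N(0,I_p)$ and $\xi$ is an independent scalar.

### 3.1 Model I: Multivariate $t$ innovations

For $\nu>2$, let $\eta=\xi g$ with $\xi^2\sim(\nu-2)/\chi^2_\nu$. These laws belong to $\mathcal P_\nu$. MAF is invariant under invertible recombination of the series, so this model covers multivariate $t$ innovations with any nonsingular covariance and any nonzero loading vector.

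### 3.2 Model II: Rare common shocks

Let $\eta=(g_1,\xi g_2,\dots,\xi g_p)'$, where $\xi$ is Bernoulli with mean $\rho=(p-p^{2/3})/n$. The series that carries the signal has Gaussian noise and is independent of the others.

By *the model for $\nu$* we mean Model I if $\nu>2$ and Model II if $\nu=2$. Put

$$
\alpha_m=1-\frac{2}{\nu m}.
$$

**Lemma 2.** *Fix $\nu\ge2$, $m\ge2$ and $\zeta>0$. Suppose $p=o(n)$ and $\liminf p/n^{\alpha_m}>0$. In the model for $\nu$, with probability bounded away from zero, $V_0$ contains an $x$ with $r(x)>\tau_m-\zeta$. The probability tends to one if $p/n^{\alpha_m}\to\infty$.*

*Proof.* Cut the times in $[2,n/2]$ into disjoint windows of length $m$.

In Model II, call $t\geq2$ active if $\xi(t)=1$. A window is entirely active with probability $\rho^m$, and $n\rho^m\asymp(p/n^{\alpha_m})^m$. Hence such a window exists with the stated probability. Let $u$ be the extremal vector of Lemma 1, placed on that window.

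Whp there are at most $p-2$ active times. The innovations at those times are then almost surely linearly independent as functionals on $\{w:w_1=0,\ w'\varepsilon(1)=0\}$. Some $w$ in this space therefore has $w'\eta(t)=u_t$ for all $t\ge2$. Truncating and centring $\Psi u$ changes it by a relative amount $O(\sqrt{m/n})$, so

$$
r(CEw)=\tau_m+O(\sqrt{m/n}). \tag{3.1}
$$

In Model I, fix a large $K$ and call $t$ active if $\xi(t)^2>Kn/p$. This has probability of order $\{p/(Kn)\}^{\nu/2}$, so an active window again exists with the stated probability. Place the unit extremal vector $u$ on the first such window $I$. Let $w$ be the shortest vector with $w_1=0$ and $w'\eta(t)=u_t$ for $t\in I$.

The Gaussian $m\times(p-1)$ matrix in these equations has squared smallest singular value at least $p/2$ whp. Hence $|w|^2\le2/(Kn)$. Also $\sum_t\xi(t)^2\le2n$ whp. Condition on all the $\xi(t)$ and on $g(t)$ for $t\in I$. On the two events just described, the conditional mean of

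$$
\{w'\varepsilon(1)\}^2+\sum_{t\notin I}\{w'\eta(t)\}^2
$$

is at most $5/K$. This sum is thus at most $K^{-1/2}$, except with conditional probability $5K^{-1/2}$. In that case $r(CEw)\ge\tau_m-O(K^{-1/4})-o(1)$. Since $K$ can be arbitrarily large, both assertions follow. ∎

## 4 Statistical properties

### 4.1 Polynomially fewer series than time points

**Theorem 1.** *Fix $\nu\ge2$ and $m\ge1$ in model (2.1).*

*(a) If $p=o(n^{\alpha_{m+1}})$, then $\Lambda\le\tau_m+o_P(1)$ for every sequence of laws in $\mathcal P_\nu$.*

*(b) If $m\ge2$, $p=o(n)$ and $p/n^{\alpha_m}\to\infty$, then $\Lambda\ge\tau_m-o_P(1)$ in the model for $\nu$.*

*Proof.* Part (b) follows from Lemma 2. For part (a), see Appendix B.2. ∎

**Theorem 2.** *Fix $\nu\ge2$, $m\ge1$ and $\theta>0$ in model (2.1).*

*(a) Suppose the SNR is at least $\theta$, $\liminf r_*>\tau_m$ and $p=o(n^{\alpha_{m+1}})$. Then the oracle property holds for every sequence of laws in $\mathcal P_\nu$.*

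*(b) Suppose $\limsup r_*<\tau_{m+1}$, $p=o(n)$ and $\liminf p/n^{\alpha_{m+1}}>0$. In the model for $\nu$, on events of probability bounded away from zero, the leading MAF is asymptotically uncorrelated with both the signal and the CCA factor. The probability tends to one if $p/n^{\alpha_{m+1}}\to\infty$.*

*Proof.* Put $X=F+Y$. Proposition 1 and (2.2) give $|Ya|^2\le\{1+o_P(1)\}|a|^2/\theta$ and

$$
r(Xa)=\frac{r(Fa)|a|^2+k|Ya|^2}{|a|^2+|Ya|^2}+o_P(1), \tag{4.1}
$$

uniformly in $a\neq0$. Proposition 1(a) also gives $P_VF=P_{\operatorname{col}X}F+o_P(1)$. Whp, $\langle Fa,Xa\rangle/|Xa|\ge c|a|$ for a constant $c>0$. Consequently $\|P_{\mathcal C}-P_{\operatorname{col}X}\|=o_P(1)$. Moreover, up to an error $o_P(1)$ in norm, the form $\langle x,Ax\rangle$ on $V$ is the orthogonal sum of its restrictions to $\operatorname{col}X$ and $V_0$.

(a) Since $r_*>\tau_m\ge k$ eventually, we have $k_f>k$. By (4.1), $r\ge r_*-o_P(1)$ on $\operatorname{col}X$. By Theorem 1, $r\le\tau_m+o_P(1)$ on $V_0$. The two parts of the spectrum are separated by a fixed gap, so $\|P_{\mathcal M}-P_{\operatorname{col}X}\|=o_P(1)$.

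(b) In both models $|Nw|^2\ge\{1-o_P(1)\}nw_1^2$ for all $w$. For Model I this follows from Lemma A.3. For Model II, keep only the $n-o_P(n)$ inactive times, where $(Nw)_t$ is $w_1g_1(t)$ minus a constant. Proposition 1(c) now gives $|Y|^2\to1/\theta$, so $r(X)=r_*+o_P(1)$.

Apply Lemma 2 with $m+1$ in place of $m$. On events of the stated probability, the leading unit MAF $x$ has an eigenvalue $\lambda$ that exceeds $r_*$ by a fixed amount. But

$$
\lambda\langle x,X\rangle=\langle Ax,X\rangle=r_*\langle x,X\rangle+o_P(1).
$$

Hence $\langle x,X\rangle=o_P(1)$ on these events. Thus $x$ is within $o_P(1)$ of $V_0$, which is asymptotically orthogonal to $F$ and to $\mathcal C$. ∎

*Remark.* Let $p=o(n)$ and let $r_*$ converge to a point of $(\tau_m,\tau_{m+1})$. Applying (b) along subsequences shows that $p=o(n^{\alpha_{m+1}})$ is necessary and sufficient for the oracle property throughout $\mathcal P_\nu$. In particular, the HRS condition $k_f>k$, with a fixed margin, suffices at every fixed SNR exactly when $p=o(n^{1-1/\nu})$. Without a tail condition, the limit is $p=o(\sqrt n)$.

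### 4.2 Nearly as many series as time points

We now assume

$$
L:=\frac{\log n}{\log(n/p)}\to\infty,\qquad \limsup\frac pn<1. \tag{4.2}
$$

**Theorem 3.** *In model (2.1) under (4.2), every sequence of innovation laws satisfies*

$$
L^2(1-\Lambda)\ge\pi^2/2-o_P(1).
$$

*In Model II, $L^2(1-\Lambda)\to\pi^2/2$ in probability.*

*Proof.* For the inequality, see Appendix B.4. For Model II, fix $\zeta\in(0,1)$ and take $m=\lfloor(1-\zeta)L\rfloor=O(\log n)$. Then $\rho^m\ge\{1-o(1)\}n^{-1+\zeta}$, so whp there is an active window of length $m$. The construction leading to (3.1) applies unchanged. It gives an $x\in V_0$ with

$$
1-r(x)\le\frac{\pi^2}{2m^2}+O(\sqrt{m/n}).
$$

Now let $\zeta\to0$. ∎

**Theorem 4.** *Assume model (2.1) and (4.2), and let $\theta$ depend on $n$.*

*(a) If the SNR is at least $\theta$, $\theta/L^2\to\infty$ and $1-k_f=o(L^{-2})$, then the oracle property holds for every sequence of innovation laws.*

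*(b) In Model II with $1\le\theta=o(L^2)$, the leading MAF is asymptotically uncorrelated with both the signal and the CCA factor, however smooth the signal is.*

*Proof.* See Appendix B.5. ∎

Thus, when $p/n\to\gamma\in(0,1)$, the worst-case SNR needed for a smooth trend is of order $\log^2n$. For example, take $\theta=\log n$ in Model II. The correlation of the first observed series with the signal tends to one, while that of the leading MAF tends to zero.

## 5 Discussion

Under autoregressive noise, the oracle property of HRS extends from the population to samples with $p=o(\sqrt n)$, with no moment assumption on the innovations. Past that point it requires a definite amount of signal. Each step of the staircase is caused by a longer run of consecutive high-leverage observations, and no fixed polynomial tail bound removes the steps.

Our lower bounds apply to MAF and do not exclude a better procedure, such as one that downweights high-leverage times. Our upper bounds use independence of the innovations over time, so they do not cover all covariance-stationary noise. We have not decided the boundary case $r_*\to\tau_m$ in Theorem 2, or the case $\theta\asymp L^2$ in Theorem 4.

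# Supplemental section

## A Leverages and random orderings

Let $\hat\Sigma=\sum_{t\ge2}\{\eta(t)-\bar\eta\}\{\eta(t)-\bar\eta\}'$. For $2\le t\le n$, put $v_t=\hat\Sigma^{-1/2}\{\eta(t)-\bar\eta\}$, using the Moore–Penrose inverse. The *leverage* of time $t$ is $h_t=|v_t|^2$. We have

$$
\sum v_tv_t'\preceq I,\qquad\sum v_t=0,\qquad\sum h_t\le p,\qquad \mathbb Eh_t\le\frac p{n-1}.
$$

If $u=Nw$, then $\hat u=\sum_{t\ge2}u_tv_t$ satisfies

$$
u_t=v_t'\hat u\quad(t\ge2),\qquad|\hat u|^2=\sum_{t\ge2}u_t^2. \tag{A.1}
$$

Given $\varepsilon(1)$ and the unordered innovations, the $v_t$ are fixed vectors in uniformly random order. Except where tail conditions are used, we argue under this conditioning.

Suppose $y_1,\dots,y_J$ are drawn without replacement from a pool of $M$ vectors with mean $\bar y$ and total squared norm $T$. The standard variance formula gives, for fixed coefficients $c_i$,

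$$
\mathbb E\Big|\sum c_iy_i\Big|^2\le\Big(\sum c_i\Big)^2|\bar y|^2+\frac{T\sum c_i^2}{M-1}. \tag{A.2}
$$

For fixed $j\ne0$ and large $n$, the pairs $(t,t+j)$ in $\{2,\dots,n\}$ can be split into six *families*. Each family consists of disjoint pairs and covers at most half of these times. Indeed, the pairs form paths, hence two matchings, and each matching can be cut into three parts.

**Lemma A.1** (after Ahlswede and Winter, 2002). *Let $X_1,\dots,X_J$ be adapted positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\mathbb E(X_i\mid\text{past})\preceq(\mu/J)I$. For $s>\mu$,*

$$
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge s\Big)\le d\,(e\mu/s)^{s/R}.
$$

*Proof.* Convexity gives $e^{\lambda X_i}\preceq I+(e^{\lambda R}-1)X_i/R$. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^{\lambda\sum X_i}\le d\exp\{(e^{\lambda R}-1)\mu/R\}$. Apply Markov's inequality with $e^{\lambda R}=s/\mu$. ∎

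**Lemma A.2** (Mackey et al., 2014, Corollary 10.3). *Let $(G_{il})_{i,l\le J}$ be fixed symmetric $d\times d$ matrices with $\sum_{i,l} G_{il}=0$ and $\|G_{il}\|\le R$. Put $\sigma^2=J^{-1}\|\sum_{i,l} G_{il}^2\|$. For a uniform permutation $\varpi$ and $s\ge0$,*

$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iG_{i\varpi(i)}\Big)\ge s\Big\}\le d\exp\Big(-\frac{s^2}{12\sigma^2+4\sqrt2Rs}\Big).
$$

**Lemma A.3.** *If $p=o(n)$ and the laws belong to $\mathcal P_\nu$, $\nu>2$, with identity covariance, then $\lambda_{\min}(\hat\Sigma/n)\to1$ in probability.*

*Proof.* Let $\tilde\Sigma=(n-1)^{-1}\sum\eta(t)\eta(t)'$. Theorem 1.5 of Srivastava and Vershynin (2013) applies to independent isotropic vectors whose one-dimensional marginals have a uniformly bounded moment of some order above two. It gives $\mathbb E\lambda_{\min}(\tilde\Sigma)\ge1-o(1)$ when $p/n\to0$.

On the other hand, $\lambda_{\min}(\tilde\Sigma)\le\tilde\Sigma_{11}$, and $\tilde\Sigma_{11}\to1$ in $L^1$ by uniform integrability. Hence $\lambda_{\min}(\tilde\Sigma)\to1$. Centring is negligible because $\mathbb E|\bar\eta|^2=p/(n-1)$. ∎

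## B Proofs

### B.1 Proof of Proposition 1

We first show that, for $p=o(n)$,

$$
CEw=\Psi Nw+o_P(|Nw|)\quad\text{uniformly in }w. \tag{B.1}
$$

Let $u=Nw$. Since $\sum_{t\ge2}u_t=0$,

$$
\sum_{t=1}^n(\Psi u)_t=\sum_{t=1}^nu_t\frac{1-k^{n-t+1}}{1-k}=O(|u|).
$$

So centring changes the series by $O(|u|/\sqrt n)$. The part of $\Psi u$ beyond time $n$ has norm $O(|(\Psi u)_n|)$. By (A.1),

$$
|(\Psi u)_n|\le|u|\Big(|k|^{n-1}+\sum_{t\ge2}|k|^{n-t}\sqrt{h_t}\Big)=o_P(|u|).
$$

This proves (B.1). Note also that $|u|/2\le|\Psi u|\le|u|/(1-|k|)$.

Choose $W_*$ with $\sqrt nB'W_*=I$ so that the columns of $U=NW_*$ are orthogonal to $\{Nw:B'w=0\}$. This can be done using only $B$ and $N'N$, which do not depend on the order of the innovations. Put $Y=CEW_*$. Then $V=\operatorname{col}(F+Y)+V_0$.

We claim that, for fixed $j$ and uniformly in $a$ and $u=Nw$,

$$
\langle S^jFa,u\rangle=o_P(|a||u|),\qquad\text{and, if }j\ne0,\quad\langle S^jUa,u\rangle=o_P(|Ua||u|). \tag{B.2}
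$$

For a column $\phi$ of $S^jF$, (A.1) gives $|\langle\phi,u\rangle|\le|u|(|\phi_1|+|\sum_{t=2}^n\phi_tv_t|)$. Here $\phi_1\to0$, and the last sum has second moment at most $p/(n-2)$ by (A.2). This proves the first assertion.

For the second, take an orthonormal basis of $\operatorname{col}U$ whose members have the form $z=Nw_z$, with $w_z$ not depending on the order. It has at most $q$ members. In $\sum_tz_tu_{t+j}$, the term involving time 1 is at most $|u|\sqrt{h_{1+|j|}}=o_P(|u|)$. Each family of pairs $(s_i,t_i)$ contributes at most $|u|\,|\sum_iz_{s_i}v_{t_i}|$.

Condition on the observations at the times $s_i$. The remaining pool of vectors $v_t$ has size $M\ge n/2$, and its mean has squared norm at most $1/M$. By (A.2),

$$
\mathbb E\Big|\sum_iz_{s_i}v_{t_i}\Big|^2\le\frac{\mathbb E(\sum_iz_{s_i})^2+p}{M-1}\le\frac{1+p}{M-1}\to0.
$$

The second inequality is (A.2) again, using $\sum_{t\ge2}z_t=0$. This proves (B.2).

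Now let $T=\sum_jc_jS^j$ have summable coefficients. By (B.2),

$$
\langle TFa,u\rangle=o_P(|a||u|),\qquad\langle TUa,u\rangle=c_0\langle Ua,u\rangle+o_P(|Ua||u|).
$$

Apply the first relation with $T=\Psi'$ and $T=\Psi'A$. Apply the second with $T=\Psi'\Psi$ and $T=\Psi'A\Psi$, whose central coefficients are $1/(1-k^2)$ and $k/(1-k^2)$. Together with (B.1), this proves (a) and (b), and gives $|Ya|^2=\{1+o_P(1)\}|Ua|^2/(1-k^2)$.

Finally, as $w$ ranges over $\{\sqrt nB'w=a\}$, the minimum of $|Nw|$ is $|Ua|$, and $CEw$ ranges over $Ya+V_0$. Part (c) now follows from (a). ∎

### B.2 Proof of Theorem 1(a)

Fix $\delta\in(0,1)$ and let $H=\{t\ge2:h_t>\delta\}$. Choose $\kappa>0$ with $p\le n^{1-4\kappa}$ for large $n$.

**Part I: Only high-leverage pairs matter.** We show that for fixed $j\ge1$, whp every unit vector $u=Nw$ satisfies

$$
\Big|\sum_tu_tu_{t+j}-\sum_{t,\,t+j\in H}u_tu_{t+j}\Big|\le13\sqrt{\delta/\kappa}. \tag{B.3}
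$$

Let $H'=\{t\geq2:h_t>n^{-\kappa}\}$. Then $H\subset H'$ for large $n$, and $|H'|\le n^{1-3\kappa}$. The term $t=1$ is at most $\sqrt{h_{1+j}}=o_P(1)$. Every other omitted pair either has one member in $H'$ and the other outside $H$, or has both members outside $H'$.

For pairs of the first kind, take a family $(s_i,t_i)_{i\le J}$ in either orientation and set

$$
X_i=v_{s_i}v_{s_i}'\,\mathbf 1\{s_i\notin H,\ t_i\in H'\}.
$$

Reveal the pairs in turn. At least $n/3$ observations always remain, so $\mathbb E(X_i\mid\text{past})\preceq9|H'|n^{-2}I$. Lemma A.1 applies with $R=\delta$, $\mu=9n^{-3\kappa}$ and $s=\delta/\kappa$. It shows that $\|\sum X_i\|\le\delta/\kappa$, except with probability $O(pn^{-3})$. By (A.1) and Cauchy–Schwarz, the absolute values of the corresponding products sum to at most $\sqrt{\delta/\kappa}$. There are twelve oriented families.

For pairs of the second kind, put $v_t^\circ=v_t\mathbf 1\{t\notin H'\}$. It suffices to show that $\|\sum_iv^\circ_{s_i}(v^\circ_{t_i})'\|=o_P(1)$ for each family. Condition on the observations at the $s_i$ and on the unordered observations at the $t_i$. The sum becomes

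$$
\sum_ia_ib_{\varpi(i)}'=\sum_i(a_i-\bar a)(b_{\varpi(i)}-\bar b)'+J\bar a\bar b',
$$

where $\varpi$ is uniform. Apply Lemma A.2 to the symmetric dilations of $(a_i-\bar a)(b_l-\bar b)'$. Here $d=2p$, $R\le4n^{-\kappa}$ and $\sigma^2\le n^{-\kappa}$, so the first term is $o_P(1)$.

For the second term, $|\sum_tv_t^\circ|^2=|\sum_{t\in H'}v_t|^2\le|H'|$. Hence (A.2) gives $J\,\mathbb E|\bar a|^2=O\{(|H'|+p)/n\}\to0$, and likewise for $\bar b$. This proves (B.3).

**Part II: High-leverage clusters are small.** We show that whp no interval of a given fixed length contains $m+1$ points of $H$.

If $\nu=2$, then $|H|\le p/\delta$. By the random ordering, the expected number of offending intervals is $O\{n(p/n)^{m+1}\}=o(1)$.

If $\nu>2$, we may assume identity covariance, since leverages are affine invariant. By Lemma A.3, whp $H\subset\{t:|\eta(t)|^2>\delta n/5\}$. With $x=y/(2p)$, Markov's inequality and the tail condition give

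$$
\mathbb P(|\eta|^2>y)\le\frac2y\sum_{i=1}^p\mathbb E\big[\eta_i^2\mathbf 1\{\eta_i^2>x\}\big]=O\{(p/y)^{\nu/2}\}.
$$

By independence, the expected number of offending intervals for the larger set is $O\{n(p/n)^{\nu(m+1)/2}\}=o(1)$.

**Part III: Conclusion.** Write $T=\Psi'(A-\tau_mI)\Psi=\sum_jc_jS^j$. The coefficients are summable, and $c_0=(k-\tau_m)/(1-k^2)\le0$. Fix $j_0$ and split $H$ into clusters by linking times at distance at most $j_0$. By Part II, whp each cluster has at most $m$ points.

Let $u=Nw$ be a unit vector and let $u^{(i)}$ be its restriction to the $i$th cluster. Using (B.3) for $j\le j_0$, and using $c_0\le0$, we obtain whp

$$
\langle u,Tu\rangle\le\sum_i\langle u^{(i)},Tu^{(i)}\rangle+2\sum_{|j|>j_0}|c_j|+13\sqrt{\delta/\kappa}\sum_j|c_j| .
$$

The first sum is nonpositive by Lemma 1. Since $j_0$ and $\delta$ are arbitrary, $r(\Psi u)\le\tau_m+o_P(1)$ uniformly. Now apply (B.1). ∎

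### B.3 A lemma on block averages

In proportional dimension, the leverages need not be small. The next lemma shows that the matrix $(v_s'v_t)$ nevertheless acts on slowly varying series as its diagonal does. The strategy of decoupling and then applying matrix concentration is familiar from random paving (Tropp, 2008).

Cut $\{2,\dots,n\}$ into $K=\lfloor(n-1)/\ell\rfloor$ consecutive blocks of length $\ell$ and a final remainder. Let $\mathcal B$ be the space of series that are constant on each block, vanish off the blocks, and sum to zero.

**Lemma B.1.** *Let $v_2,\dots,v_n\in\mathbb R^p$, $p\le n$, be any fixed vectors placed in uniformly random order, with $\sum v_tv_t'\preceq I$ and $|v_t|^2\le\delta\le1$. Suppose $\ell\to\infty$, $\ell=O(\log n)$ and $\delta\log n=o(\ell\log\ell)$. Then, uniformly over $z\in\mathcal B$ with $|z|\le1$,*

$$
\Big|\sum_tz_tv_t\Big|^2=\sum_tz_t^2|v_t|^2+o_P(1).
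$$

*Proof.* Enlarging $\delta$ if necessary, assume $\delta\ge1/\log n$.

**Part I: Small groups contain few large entries.** Let $R$ be a fixed symmetric matrix indexed by the observations, with $\|R\|\le1$ and $|R_{il}|\le\delta$. Call an entry large if its modulus exceeds $n^{-1/4}$. Each row has at most $\sqrt n$ large entries.

Draw a group of at most $2\ell$ indices without replacement, from a pool that retains at least $n/3$ members. Each draw shares a large entry with an earlier draw with conditional probability at most $6\ell/\sqrt n$. The probability that nine draws do so is at most $(12\ell^2/\sqrt n)^9=O(n^{-4})$. The same holds in reverse order. Outside these two events, the group has at most 64 large pairs, so

$$
\sum_{i\ne l\text{ in the group}}|R_{il}|\le128\delta+4\ell^2n^{-1/4}\le129\delta. \tag{B.4}
$$

Similarly, with probability $1-O(n^{-4})$, the group meets at most eight large entries of any given row.

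**Part II: Decoupling.** Let $y_\alpha$ be $\ell^{-1/2}$ times the sum of the $v_t$ in block $\alpha$, and let $G_{\alpha\beta}=y_\alpha'y_\beta$. Then $0\preceq G\preceq I$. Apply (B.4) with $R_{il}=v_i'v_l$. Whp each $G_{\alpha\alpha}$ is within $129/\ell$ of the average of $|v_t|^2$ over its block.

For $\alpha\ne\beta$ write

$$
G_{\alpha\beta}=d_\alpha+d_\beta+\Omega_{\alpha\beta},
$$

where $\Omega$ is symmetric with zero diagonal and zero row sums. The $d_\alpha$ solve $\sum_{\beta\ne\alpha}G_{\alpha\beta}=(K-2)d_\alpha+\sum_\beta d_\beta$. The left sides are at most $\sqrt K$ in modulus, and their total is at most $K$ in modulus. Hence $\max|d_\alpha|=O(K^{-1/2})$. For $\chi\in\mathbb R^K$ with zero sum,

$$
\chi'G\chi=\sum_\alpha(G_{\alpha\alpha}-2d_\alpha)\chi_\alpha^2+\chi'\Omega\chi .
$$

It therefore suffices to prove that $\mathbb E\|\Omega\|\to0$.

Let $J=\lfloor K/8\rfloor$. Choose $4J$ distinct blocks $\alpha_i,\alpha_i^*,\beta_i,\beta_i^*$ uniformly at random, and put

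$$
\phi_i=\frac{e_{\alpha_i}-e_{\alpha_i^*}}{\sqrt2},\qquad\psi_j=\frac{e_{\beta_j}-e_{\beta_j^*}}{\sqrt2},\qquad Q_{ij}=\phi_i'G\psi_j=\phi_i'\Omega\psi_j .
$$

Average over this choice with $\Omega$ fixed. By symmetry,

$$
\mathbb E[Q_{ij}\phi_i\psi_j']=\mathbb E[(\Omega_{\alpha\beta}-\Omega_{\alpha^*\beta}-\Omega_{\alpha\beta^*}+\Omega_{\alpha^*\beta^*})e_\alpha e_\beta']=\frac{\Omega}{K(K-3)}.
$$

The last equality uses the zero row sums. Given $\alpha$ and $\beta$, the entries $\Omega_{\alpha^*\beta}$ and $\Omega_{\alpha\beta^*}$ have mean $-\Omega_{\alpha\beta}/(K-2)$, and $\Omega_{\alpha^*\beta^*}$ has mean $2\Omega_{\alpha\beta}/\{(K-2)(K-3)\}$.

Sum over $i,j$. Since $\|\sum Q_{ij}\phi_i\psi_j'\|=\|Q\|$, Jensen's inequality gives $\mathbb E\|\Omega\|\le100\,\mathbb E\|Q\|$ for large $n$. As $\|Q\|\le1$, it remains to show that $\|Q\|=o_P(1)$.

**Part III: The decoupled matrix.** We have $Q_{ij}=a_i'b_j$, where $b_1,\dots,b_J,a_1,\dots,a_J$ come from successive groups of $2\ell$ observations drawn without replacement. Each has the form $(2\ell)^{-1/2}\sum\pm v_l$, with equally many signs of each kind. At most half of the observations are used. The signs sum to zero, so (A.2), applied in each direction, bounds every conditional second moment matrix by $3I/n$.

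Let $\Gamma=\sum_jb_jb_j'$, so that $\Gamma\preceq I$. We claim that whp

$$
v_i'\Gamma v_i=\sum_j(v_i'b_j)^2\le14\delta/\ell\quad\text{for every observation }i. \tag{B.5}
$$

The row $(v_i'v_l)_l$ has squared norm at most $\delta$. Split it into its large and small entries.

By Part I, whp every group meets at most eight large entries of every such row. By Cauchy–Schwarz, the sum in (B.5) formed from the large entries alone is then at most $4\delta/\ell$.

For the small entries alone, each summand is at most $2\ell/\sqrt n$ and has conditional mean at most $3\delta/n$. Apply Lemma A.1 with $d=1$ and $\mu=\delta/\ell$. The sum is at most $3\delta/\ell$, except with probability smaller than any power of $n$. A union bound and $(x+y)^2\le2x^2+2y^2$ give (B.5).

Now condition on the first $J$ groups, and apply (B.4) to $R_{il}=v_i'\Gamma v_l$. Together with (B.5), this gives $a_i'\Gamma a_i\le80\delta/\ell$ for all $i$ whp. Also,

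$$
\|Q\|^2=\Big\|\sum_i\Gamma^{1/2}a_ia_i'\Gamma^{1/2}\Big\|.
$$

Replace each summand by zero if its norm exceeds $80\delta/\ell$, and apply Lemma A.1 with $\mu=1/\ell$. For fixed $s>0$,

$$
\mathbb P(\|Q\|^2\ge s)\le p\Big(\frac e{s\ell}\Big)^{s\ell/(80\delta)}+o(1).
$$

This tends to zero because $\delta\log n=o(\ell\log\ell)$. ∎

### B.4 Proof of the inequality in Theorem 3

By passing to subsequences, assume $p/n\to\gamma\in[0,1)$. Fix $\zeta\in(0,1/2)$. We need only consider unit vectors $x=CEw$ with $D(x)\le\pi^2/L^2$. All estimates below are uniform over these vectors.

**Part I: A smooth combination nearly vanishes at low-leverage times.** Take $\ell=\lceil L/\sqrt{\log L}\rceil$. Then $\ell\to\infty$, $\ell=o(L)$ and $L=o(\ell\log\ell)$.

Let $z=P_{\mathcal B}x$. The squared variation of $x$ about its block means is at most $\ell^2D(x)$. Since $x_0=x_{n+1}=0$, its squared norm off the blocks is also $O(\ell^2D(x))$. As $x$ sums to zero, it follows that $|x-z|=O(\ell/L)=o(1)$.

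Let $u=Nw$. On $t\ge2$, $u$ is the centred version of $x_t-kx_{t-1}$. Hence

$$
\sum_{t\ge2}\{u_t-(1-k)z_t\}^2=o(1). \tag{B.6}
$$

Call $t\ge2$ *light* if $h_t\le h_*$, where $h_*$ is chosen as follows.

If $\gamma>0$, let $h_*<1$ be a constant close to one. By (A.1) and (B.6), $|\sum z_tv_t|^2=1+o(1)$. Lemma B.1 applies with $\delta=1$, since $\log n=O(L)$. It gives $\sum_{t\ge2}(1-h_t)x_t^2=o_P(1)$.

If $\gamma=0$, let $h_*=1/\log(n/p)$. Apply Lemma B.1 to the vectors $v_t\mathbf 1\{h_t\le h_*\}$ with $\delta=h_*$, noting that $\delta\log n=L$. It gives $|\sum_{\text{light}}z_tv_t|=o_P(1)$. By (A.1) and (B.6),

$$
\sum_{\text{light}}u_t^2=\hat u'\sum_{\text{light}}u_tv_t=o_P(1).
$$

In both cases we conclude that

$$
\sum_{t\text{ light}}x_t^2=o_P(1). \tag{B.7}
$$

**Part II: Light times occur in every long window.** The fraction of times in $\{2,\dots,n\}$ that are not light is at most $\beta=p/\{h_*(n-1)\}$. Our choices of $h_*$ ensure that $\log(1/\beta)\ge(1-\zeta)\log(n/p)$ for large $n$.

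Let $M=\lceil(1+3\zeta)L\rceil$. A given window of $M$ times contains fewer than $cM$ light times with probability at most

$$
\binom M{\lfloor cM\rfloor}\beta^{M-\lfloor cM\rfloor}\le(e/c)^{cM}\beta^{(1-c)M}.
$$

We have $M=O(\log n)$ and $(1-\zeta)(1+3\zeta)>1$. The bound is therefore $o(1/n)$ for a small enough constant $c>0$. Whp every window of length $M$ contains at least $cM$ light times.

**Part III: Interpolation.** Put $s=\lceil\zeta L\rceil$ and $t_0=0$. While $t_j+s+M\le n$, let $t_{j+1}$ be a light time in $(t_j+s,\,t_j+s+M]$ that minimizes $|x_t|$. End the sequence with $n+1$. All gaps are at most $M+s$, and each time lies in at most $M/s+1$ of these windows.

Let $y$ interpolate $x$ linearly between the $t_j$. By (B.7),

$$
|y|^2\le2(M+s)\sum_jx_{t_j}^2\le\frac{2(M+s)(M/s+1)}{cM}\sum_{t\text{ light}}x_t^2=o_P(1).
$$

On each gap, the increments of $y$ are constant and those of $x-y$ sum to zero. Thus $D(x)=D(x-y)+D(y)$. Since $x-y$ vanishes at each $t_j$, the smallest Dirichlet eigenvalue of a path gives

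$$
D(x)\ge2\Big(1-\cos\frac\pi{M+s}\Big)|x-y|^2=\frac{\pi^2-o_P(1)}{(1+4\zeta)^2L^2}.
$$

Finally, $1-r(x)=D(x)/2$ and $\zeta$ is arbitrary. ∎

### B.5 Proof of Theorem 4

(a) With $W$ as in (2.2), put $X=F+CEW/\sqrt n$. Then $V=\operatorname{col}X+V_0$ and $\|X-F\|=O_P(\theta^{-1/2})$. Uniformly in $a$,

$$
D(Xa)^{1/2}\le\{2(1-k_f)\}^{1/2}|a|+2\|X-F\|\,|a|=o_P(|a|/L).
$$

By Theorem 3, whp $D(x)\ge|x|^2/L^2$ on $V_0$, which has codimension at most $q$ in $V$. By the min–max principle, the same bound holds on the orthogonal complement of $\mathcal M$ in $V$. Therefore

$$
|(I-P_{\mathcal M})Xa|^2\le L^2D(Xa)=o_P(|a|^2).
$$

It follows that $\|P_{\mathcal M}-FF'\|=o_P(1)$. Also $\|P_VF-F\|\le\|X-F\|$, so $\|P_{\mathcal C}-FF'\|=o_P(1)$.

(b) Let $x=CZw$ be the leading unit MAF. The vector of $V_0$ constructed in the proof of Theorem 3 shows that $D(x)=O_P(L^{-2})$. Put $a=\{n\theta/(1-k^2)\}^{1/2}w_1$, and let $\mu$ be the time average of $Zw$. At every inactive time $t\ge2$,

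$$
x_t-kx_{t-1}+(1-k)\mu=a(F_t-kF_{t-1})+w_1g_1(t). \tag{B.8}
$$

Split the times into disjoint consecutive pairs. Whp a fixed positive fraction of the pairs are wholly inactive. Difference (B.8) within these pairs and sum the squares. The left side gives at most $4D(x)$. Conditionally on the $\xi(t)$, the right side gives $2w_1^2$ times a noncentral chi-squared variable, which does not depend on $w$ and has order $n$ degrees of freedom. Hence $nw_1^2=O_P(L^{-2})$ and $a^2=O_P(\theta/L^2)=o_P(1)$.

Put $y_t=x_t+\mu$ for $1\le t\le n$. Equation (B.8) and $D(x)=o_P(1)$ now give $\sum_{\text{inactive}}y_t^2=o_P(1)$. A positive fraction of the times are inactive, so $n\mu^2=O_P(1)$ and $|y|=O_P(1)$.

Fix $J$, and let $I$ be the set of times followed within $J$ steps by an inactive time. Since $D(x)=o_P(1)$, we have $\sum_{t\in I}y_t^2=o_P(1)$. Moreover,

$$
\mathbb E\sum_{t\notin I}F_t^2\le\rho^J+J\max_tF_t^2=\rho^J+o(1).
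$$

Apply Cauchy–Schwarz on $I$ and on its complement, and then let $J\to\infty$. Since $\limsup\rho<1$, this gives $\langle x,F\rangle=\langle y,F\rangle=o_P(1)$.

Finally, $\langle x,P_VF\rangle=\langle x,F\rangle$. The norm $|P_VF|$ is at least the correlation of the first series with the signal, which is whp bounded away from zero because $\theta\ge1$. Thus $x$ is also asymptotically uncorrelated with the CCA factor. ∎
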